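# A Complexity Classification of the Linear Complementarity Problem over Additive Matrix Classes

Claude

*Autonomous unpublished manuscript*

#### Abstract

We call a class of rational square matrices *additive* if it is closed under nonnegative rational combinations, direct sums, principal submatrices and principal rearrangements. We determine the complexity of the linear complementarity problem (LCP) for every additive class, under the promise that the input matrix belongs to it. The problem is in $\mathcal P$ if the class is contained in $\mathbf{P_0}$, in $\mathbf Z$, or in an explicit class of negated M-matrices. In every other case it is

- $\mathcal{CLS}$-complete if the class lies in $\mathbf{Q_0}$ and all its matrices are symmetric,
- $\mathcal{PPAD}$-complete if it lies in $\mathbf{Q_0}$ and contains a nonsymmetric matrix,
- $\mathcal{NP}$-complete if it does not lie in $\mathbf{Q_0}$.

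The main step is a structure theorem: an additive class in which some matrix has a positive diagonal entry lies in $\mathbf{Q_0}$ if, and only if, it is contained in $\mathbf Z$ or in Eaves's class $\mathbf L$. For additive classes, this confirms the conjecture of Adler and Verma that the $\mathbf{Q_0}$ property leads to membership in $\mathcal{PPAD}$, and it supplies a converse. The class of all P-matrices is not additive, and its complexity is not settled here.

## 1 Introduction

For a matrix $M\in\mathbb Q^{n\times n}$ and a vector $q\in\mathbb Q^n$, the linear complementarity problem is

$$\mathbf{LCP}(q,M):\qquad\text{find } z\ge 0\quad\text{with}\quad Mz+q\ge0,\quad z^T(Mz+q)=0 .$$

Its solution set is written $\mathbf{SOL}(q,M)$, and it is *feasible* if the two sets of inequalities have a common solution. For a class $\mathbf Y$ of matrices, $\mathbf Y$-LCP is the following problem: given $q$ and $M$, with the promise that $M\in\mathbf Y$, find a solution or report that there is none. The named matrix classes are defined in Appendix A.

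Much of LCP theory consists of studying $\mathbf Y$-LCP one class at a time [7]. Adler and Verma [1] arranged the best known subclasses of the semimonotone matrices $\mathbf{E_0}$ by complexity. Positive semidefinite matrices give a problem in $\mathcal P$. Copositive-plus matrices and $\mathbf L$ give $\mathcal{PPAD}$-complete problems. Copositive matrices and $\mathbf{P_0}$ give $\mathcal{NP}$-complete ones. They then asked what accounts for this pattern. They proposed that membership in $\mathcal{PPAD}$ comes from the property $\mathbf{Q_0}$, which says that feasibility implies solvability, and conjectured that $(\mathbf{E_0}\cap\mathbf{Q_0})$-LCP is in $\mathcal{PPAD}$. They also expected the $\mathbf{P_0}$ side of their hierarchy to be easier, and conjectured that $\mathbf P$-LCP is not $\mathcal{PPAD}$-complete.

We show that this explanation becomes an exact classification for the classes that allow matrices to be assembled from parts.

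**Definition.** A nonempty class $\mathbf Y$ of rational square matrices is *additive* if it is closed under sums of matrices of equal order, multiplication by nonnegative rationals, direct sums, principal submatrices and principal rearrangements.

Thus a matrix of $\mathbf Y$ can be *placed* on any tuple of distinct indices, with zeros elsewhere, and any nonnegative combination of placed matrices is again in $\mathbf Y$. Stiffness matrices, circuit matrices and network games are built from their elements in this way. Every set of matrices generates an additive class. The positive semidefinite, copositive, copositive-plus, nonnegative, diagonally dominant and $\mathbf Z$ matrices form additive classes, and so do the symmetric members of each. Strict classes, such as the strictly copositive matrices, become additive once zero rows and columns may be appended, which does not change their complexity. The classes $\mathbf P$, $\mathbf{P_0}$, $\mathbf{E_0}$ and $\mathbf L$ are not closed under sums, so our results concern their additive subclasses.

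**Theorem 1.1** *Let $\mathbf Y$ be an additive class.*

*(i) If $\mathbf Y\subseteq\mathbf{P_0}$, or $\mathbf Y\subseteq\mathbf Z$, or $-\mathbf Y\subseteq\mathbf{K_0^*}$, then $\mathbf Y$-LCP is solvable in polynomial time.*

*Suppose that none of these three inclusions holds.*

*(ii) If $\mathbf Y\subseteq\mathbf{Q_0}$ and all matrices in $\mathbf Y$ are symmetric, then $\mathbf Y$-LCP is $\mathcal{CLS}$-complete.*

*(iii) If $\mathbf Y\subseteq\mathbf{Q_0}$ and some matrix in $\mathbf Y$ is not symmetric, then $\mathbf Y$-LCP is $\mathcal{PPAD}$-complete.*

*(iv) If $\mathbf Y\not\subseteq\mathbf{Q_0}$, then deciding solvability is $\mathcal{NP}$-complete, even for feasible instances.*

Here $\mathbf{K_0^*}$ is a class of possibly singular M-matrices. It matters only when no matrix in $\mathbf Y$ has a positive diagonal entry. The boundary between (ii)–(iii) and (iv) rests on the following purely algebraic result.

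**Theorem 1.2** *Let $\mathbf Y$ be an additive class in which some matrix has a positive diagonal entry. Then $\mathbf Y\subseteq\mathbf{Q_0}$ if, and only if, $\mathbf Y\subseteq\mathbf Z$ or $\mathbf Y\subseteq\mathbf L$.*

The Lemke algorithm processes $\mathbf L$ [9] and $\mathbf Z$ [20]. Among the classes covered by Theorem 1.2, these two results of 1971 therefore account for every case in which feasibility implies solvability.

Theorem 1.1 is modelled on the dichotomy theorems for constraint satisfaction [21, 4, 25], especially the theorem for finite-valued problems [24], whose instances are also sums of local terms. Earlier complexity classifications for the LCP concern particular restrictions, such as sparsity [23]. We know of none that covers all classes with given closure properties. Since [1], the problem $\mathbf P$-LCP has been placed in a subclass of $\mathcal{CLS}$ [14], and finding a KKT point of a box-constrained quadratic program has been proved $\mathcal{CLS}$-complete [13]. We use the latter as our source of $\mathcal{CLS}$-hardness. On the algorithmic side, the running time for sufficient matrices has been bounded in terms of the handicap after optimal diagonal scaling [8, 17]. In particular, matrices that can be scaled to positive semidefinite ones are tractable [8]. We show that every matrix in an additive subclass of $\mathbf{P_0}$ has such a scaling after an arbitrarily small perturbation.

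Section 2 fixes the complexity notions. Section 3 recalls the perturbation scheme of [1] in the form that we need. Section 4 treats additive subclasses of $\mathbf{P_0}$, and Section 5 proves Theorem 1.2. The hardness results are in Section 6, and consequences are discussed in Section 7. Classes without a positive diagonal entry are handled in Appendix B.

## 2 The Complexity Classes CLS and PPAD

We use $\mathcal{PPAD}$ and $\mathcal{CLS}=\mathcal{PPAD}\cap\mathcal{PLS}$ [12] only through one problem:

$$\mathbf{BOX}(h,G):\quad\text{find }x\in[0,1]^n\text{ such that }\ x_i>0\Rightarrow (Gx+h)_i\le0,\quad x_i<1\Rightarrow(Gx+h)_i\ge0 .$$

For symmetric $G$ this asks for an exact KKT point of a quadratic polynomial on the unit cube, and it is $\mathcal{CLS}$-complete [13].

For general $G$ it is $\mathcal{PPAD}$-complete. It belongs to $\mathcal{PPAD}$ because its solutions are the fixed points of the piecewise linear map that projects $x-Gx-h$ onto the cube [11]. For hardness, let $e$ be the vector of ones. If all entries of $G$ are at least $2$, the solutions of $\mathbf{BOX}(-e,G)$ satisfy $x\le e/2$ and so solve $\mathbf{LCP}(-e,G)$. This LCP gives a symmetric equilibrium of the symmetric game with cost matrix $G$ [2, Theorem 1], and finding one is $\mathcal{PPAD}$-hard [6].

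We say that $\mathbf Y$-LCP belongs to a complexity class if it has a polynomial reduction to a problem of that class which is correct whenever $M\in\mathbf Y$. Our hardness reductions produce only matrices in $\mathbf Y$. The class $\mathbf Y$ is fixed, so a reduction may use finitely many of its members as constants. Solvability of an LCP is in $\mathcal{NP}$, as the support of a solution is a certificate.

Norms without a subscript are maximum norms. We need the following standard facts [22, Chapter 10]. For systems of linear inequalities of size at most $s$, there is a bound $H=2^{\mathrm{poly}(s)}$ such that:

- **(LP1)** A consistent system has a solution of norm at most $H$. If the solution set is bounded, all solutions have norm at most $H$.
- **(LP2)** A system that can be satisfied to within $1/H$ is consistent.
- **(LP3)** A point that satisfies a consistent system to within $\eta$ is at distance at most $H\eta$ from a solution.

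## 3 Reduction by Perturbation

The scheme of this section is that of [1, Section 4], and the use of the class $\mathbf L$ goes back to [9]. Put $M(\epsilon)=M+\epsilon I$. For an index set $\alpha$ with complement $\bar\alpha$, let

$$S_\alpha=\{x\ge0 : x_{\bar\alpha}=0,\ (Mx+q)_\alpha=0,\ (Mx+q)_{\bar\alpha}\ge0\}\subseteq\mathbf{SOL}(q,M),$$

and let $T_\alpha$ be the corresponding set for $q=0$. Choose $H$ for all these systems, and fix

$$\epsilon=\frac1{2(n+1)H^2(1+\|q\|)} .$$

A solution $z$ of $\mathbf{LCP}(q,M(\epsilon))$ with support $\alpha$ satisfies the system defining $S_\alpha$ to within $\epsilon\|z\|$. By (LP2),

$$\|z\|\le 2(n+1)H(1+\|q\|)\quad\Longrightarrow\quad S_\alpha\ne\emptyset. \tag{1}$$

In that case one linear program turns $z$ into a solution of $\mathbf{LCP}(q,M)$.

**Lemma 3.1** *Let $M\in\mathbf L$, and let $z\in\mathbf{SOL}(q,M(\epsilon))$ have support $\alpha$. Then $S_\alpha\neq\emptyset$ or $\mathbf{LCP}(q,M)$ is infeasible.*

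**Proof.** If $T_\alpha=\{0\}$, then (LP3) gives $\|z\|\le H(\|q\|+\epsilon\|z\|)$. So $\|z\|\le2H\|q\|$ and (1) applies.

Otherwise take $0\ne u\in T_\alpha\subseteq\mathbf{SOL}(0,M)$. By the definition of $\mathbf L$, there is a nonzero $v\ge0$, supported in $\alpha$, with $M^Tv\le0$ and $(M^Tv)_\alpha=0$. Then

$$0=v^T(Mz+\epsilon z+q)=\epsilon v^Tz+v^Tq .$$

Hence $v^Tq<0$, and $v$ certifies infeasibility. ∎

**Theorem 3.2** *If $\mathbf Y\subseteq\mathbf L$, then $\mathbf Y$-LCP is in $\mathcal{PPAD}$. If moreover all matrices of $\mathbf Y$ are symmetric, it is in $\mathcal{CLS}$.*

**Proof.** The matrix $N=M(\epsilon)$ is strictly semimonotone. So each polyhedron $\{z\ge0: z_{\bar\alpha}=0,\ (Nz+q)_\alpha\le0\}$ has a trivial recession cone. By (LP1), there is an $R$ of polynomial size such that all their points have norm less than $R$. If $x$ solves $\mathbf{BOX}(q,RN)$, then $z=Rx$ lies in one of these polyhedra. Therefore $x<e$ and $z\in\mathbf{SOL}(q,N)$. Now apply Lemma 3.1. ∎

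## 4 Additive Subclasses of $\mathbf{P_0}$

For $1\le p\le\infty$, let $\mathbf A_p$ be the class of matrices that are accretive in the $p$-norm, that is, $\|x+tMx\|_p\ge\|x\|_p$ for all $x$ and all $t\ge0$. The condition says that $\|(I+tM)^{-1}\|_p\le1$. So $M\in\mathbf A_p$ if, and only if, $M^T\in\mathbf A_{p'}$, where $1/p+1/p'=1$.

Differentiating the convex function $\|x+tMx\|_p$ at $t=0$ gives the usual criteria. The class $\mathbf A_\infty$ consists of the matrices with $M_{ii}\ge\sum_{j\ne i}|M_{ij}|$ for all $i$. For $p<\infty$, we have $M\in\mathbf A_p$ exactly when

$$\Phi_p(M,x):=\sum_{i:\,x_i\ne0}\operatorname{sgn}(x_i)\,|x_i|^{p-1}(Mx)_i\ \ge\ 0\qquad\text{for all }x,$$

and it suffices to check vectors without zero entries. Consequently each $\mathbf A_p$ is an additive subclass of $\mathbf{P_0}$, and $\mathbf A_p\subseteq\mathbf{CSU}$ for $p<\infty$.

We shall use the theorem of Poincaré and Pólya [19]: a real polynomial that is positive on $(0,\infty)$ has nonnegative coefficients after multiplication by a high enough power of $1+t$. The passage from pointwise signs to signs of coefficients in the next proof is in the spirit of [10].

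**Proposition 4.1** *Every additive class $\mathbf Y\subseteq\mathbf{P_0}$ is contained in $\mathbf A_p$ for some $p\in[1,\infty]$.*

**Proof.** Suppose not. Call $(M,x)$ a *witness* for a real number $p$ if $M\in\mathbf Y$, $x$ has no zero entries, and $\Phi_p(M,x)<0$. Call $\operatorname{sgn}(x_i)(Mx)_i$ the *$i$-th coefficient* of the pair.

*Step 1: finitely many witnesses cover all real $p$.* Every $p\in[1,\infty)$ has a witness by assumption.

Since $\mathbf Y\not\subseteq\mathbf A_\infty$, some row $i$ of some $M\in\mathbf Y$ is not diagonally dominant. Take $x_i=1$ and $x_j=\pm\theta$ for $j\neq i$, with $M_{ij}x_j\le0$ and $\theta<1$ close to $1$. The entry of largest modulus is then unique and has a negative coefficient. This pair is a witness for all large $p$.

Nonnegative diagonal matrices lie in every $\mathbf A_p$, so $\mathbf Y$ contains a $2\times2$ matrix with $M_{12}\ne0$. Take $x=(-\theta\operatorname{sgn}M_{12},1)$ with $\theta>0$ small. The first coefficient is $\theta M_{11}-|M_{12}|<0$. For any given $p<1$, this pair is a witness once $\theta$ is small enough. For one fixed small $\theta$, it is a witness for all sufficiently negative $p$.

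In the two extreme witnesses a single term dominates. So for some $p_0$ they cover $p\ge p_0$ and $p\le-p_0$, even after small perturbations of $M$ and $x$. The compact interval $[-p_0,p_0]$ is covered by finitely many witnesses, again stably under small perturbations. We thus obtain pairs $(M^k,x^k)$, $k=1,\dots,K$, and rationals $\delta>0$, $\lambda>1$, with three properties:

- Each $|x^k_i|$ equals $\lambda^{m_{ki}}$ for an integer $m_{ki}$.
- Put $N^k=M^k+\delta I$ and $P_k(t)=\sum_i\operatorname{sgn}(x^k_i)(N^kx^k)_i\,t^{m_{ki}}$. At every $t=\lambda^{p-1}\in(0,\infty)$, some $P_k$ is negative.
- Some $P_k$ has a negative highest coefficient, and some $P_k$ has a negative lowest coefficient.

*Step 2: a combination with nonpositive coefficients.* Discard any $P_k$ that vanishes identically. Let $a_k$ and $a_k+d_k$ be the lowest and highest exponents in $P_k$, and put $f_k(t)=t^{-a_k}(1+t)^{-d_k}P_k(t)$. These functions are continuous on $[0,\infty]$, and $\min_kf_k\le-\eta$ there for some $\eta>0$. For a rational $C>\max_{k,t}|f_k(t)|$ and large $m$,

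$$\sum_k(C-f_k)^mf_k\ \le\ -\eta(C+\eta)^m+KC^{m+1}\ <\ 0 .$$

Clearing denominators gives rational polynomials $W_k$, positive on $(0,\infty)$, such that $\sum_kW_kP_k<0$ on $(0,\infty)$. After multiplying them all by a power of $1+t$, we may assume that every $W_k$ has nonnegative coefficients and that $\sum_kW_kP_k$ has nonpositive coefficients.

*Step 3: a matrix of $\mathbf Y$ outside $\mathbf{P_0}$.* Let $R$ be the largest order of the $M^k$. We use indices $(\sigma,m,r)\in\{\pm1\}\times\mathbb Z\times\mathbb Z_R$ and the vector $y_{(\sigma,m,r)}=\sigma\lambda^m$. For every $k$, every nonzero term $wt^h$ of $W_k$, every $\sigma=\pm1$ and every $r\in\mathbb Z_R$, place $w\lambda^{-h}M^k$ so that its $i$-th index goes to

$$(\sigma\operatorname{sgn}x^k_i,\ m_{ki}+h,\ r+i).$$

These indices are distinct, and $y$ restricts on them to $\sigma\lambda^hx^k$. Let $M\in\mathbf Y$ be the sum of the placed matrices, on the finitely many indices used. Let $N$ be the same sum formed with the $N^k$.

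At an index $\iota=(\sigma,m,r)$, the number $\operatorname{sgn}(y_\iota)(Ny)_\iota$ is the coefficient of $t^m$ in $\sum_kW_kP_k$, so it is nonpositive. Since $N-M$ is a positive diagonal matrix, $y_\iota(My)_\iota<0$ for every $\iota$. Hence $M\notin\mathbf{P_0}$, a contradiction. ∎

The next lemma passes from a $p$-norm to a weighted Euclidean norm by Gaussian averaging. That such a change of density is possible is classical [15]. We need a bound on its size.

**Lemma 4.2** *Given a rational $M\in\mathbf A_p$ and a rational $\epsilon\in(0,1]$, one can find in polynomial time a positive diagonal matrix $D$ such that $DM(\epsilon)$ is positive definite.*

**Proof.** Write $N=M(\epsilon)$. If $DN^T$ is positive definite, then so is $D^{-1}N$. We may therefore assume $p\le2$, by transposing if necessary.

Let $\xi$ be a centered Gaussian vector with positive definite covariance $X'$. Then $\mathbb E[(M\xi)_i\mid\xi_i]=\xi_i(MX')_{ii}/X'_{ii}$. So for a constant $c_p>0$,

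$$0\le\mathbb E\,\Phi_p(M,\xi)=c_p\sum_i (X'_{ii})^{p/2-1}(MX')_{ii}.$$

Put $\delta=\big(\epsilon/(4+4\operatorname{tr}M)\big)^2$, noting that $M_{ii}\ge0$. Given a symmetric positive semidefinite $X$ of trace $1$, take $X'=X+\delta I$ and $d_i=(X'_{ii}/2)^{p/2-1}$. Then $d_i\in[1,\sqrt{2/\delta}]$, and $D=\operatorname{diag}(d)$ satisfies

$$\operatorname{tr}(DNX)\ \ge\ \epsilon-\sqrt{2\delta}\operatorname{tr}M\ \ge\ \epsilon/2 .$$

By the minimax theorem, a single $d\in[1,\sqrt{2/\delta}]^n$ achieves this bound for all such $X$. That is, $x^TDNx\ge\epsilon\|x\|_2^2/2$ for all $x$.

So the convex set of those $d\in[1/2,\,1+2/\delta]^n$ for which $DN$ is positive definite contains a ball of radius $\min\{1/2,\ \epsilon/(4\|N\|_2)\}$. Gaussian elimination provides a separation oracle for this set, and the ellipsoid method finds a point in it. ∎

**Theorem 4.3** *If $\mathbf Y\subseteq\mathbf{P_0}$ is additive, then $\mathbf Y$-LCP is solvable in polynomial time.*

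**Proof.** By Proposition 4.1, $M\in\mathbf A_p$. Take $\epsilon$ as in Section 3 and $D$ as in Lemma 4.2. The problem $\mathbf{LCP}(Dq,DM(\epsilon))$ has a positive definite matrix, so its unique solution $z$ can be found in polynomial time [16]. This $z$ also solves $\mathbf{LCP}(q,M(\epsilon))$. Let $\alpha$ be its support. It suffices to show that $S_\alpha\ne\emptyset$ whenever $\mathbf{LCP}(q,M)$ is solvable.

Let $z^*\in\mathbf{SOL}(q,M)$ with $\|z^*\|\le H$, and put $x=z-z^*$. Complementarity of the two solutions gives $x_i(Mx+\epsilon x+\epsilon z^*)_i\le0$ for all $i$. For $p<\infty$, multiply by $|x_i|^{p-2}$, sum over the support of $x$, and use Hölder's inequality:

$$\Phi_p(M,x)+\epsilon\|x\|_p^p\ \le\ \epsilon\|x\|_p^{p-1}\|z^*\|_p .$$

Thus $\|x\|_p\le\|z^*\|_p$. For $p=\infty$, the same bound follows by looking at an index where $|x_i|$ is largest. So $\|z\|\le(n+1)H$, and (1) applies. ∎

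## 5 Additive Subclasses of $\mathbf{Q_0}$

In this section $\mathbf Y$ is additive, some matrix in it has a positive diagonal entry, and $\mathbf Y\not\subseteq\mathbf Z$. Then $\mathbf Y$ contains all nonnegative rational diagonal matrices. It also contains a matrix

$$B=\begin{pmatrix}a&b\\c&d\end{pmatrix},\qquad a,b,d>0,\quad c\ne0 .$$

To obtain it, take a $2\times2$ principal submatrix with $b>0$, add its rearrangement if $c=0$, and add a diagonal matrix.

The obstruction to $\mathbf{Q_0}$ will be a matrix that imposes an inequality on a variable but has no multiplier with which to enforce it. Consider a *bordered* matrix

$$\begin{pmatrix}m&f^T\\g&A\end{pmatrix}\in\mathbf Y, \tag{2}$$

whose first index $0$ is called the *terminal*. We call it a *filter* of sign $\tau\in\{\pm1\}$ if

- **(F1)** there is $v\ge0$ with $v^TA\le0$ and $\tau v^Tg>0$, and
- **(F2)** $\tau f^Tu\ge0$ for all $u\in\mathbf{SOL}(0,A)$.

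**Lemma 5.1** *For every filter there is a constant $\Gamma>0$ with the following property. If $t\in\mathbb R$, $y\in\mathbf{SOL}(tg,A)$ and $\rho=mt+f^Ty$, then $\tau t\ge0$ and $\tau\rho\ge-\Gamma|t|$.*

**Proof.** We have $0\le v^T(Ay+tg)\le t\,v^Tg$, so $\tau t\ge0$. For $t=0$ the second claim is (F2). For $t\ne0$, the vector $y/|t|$ lies in $\mathbf{SOL}(\tau g,A)$. This set is a finite union of polyhedra whose recession cones lie in $\mathbf{SOL}(0,A)$. By (F2), the linear function $y'\mapsto\tau f^Ty'$ is bounded below on each of them. ∎

We always use a filter with $t=x_0-1$, where $x_0$ is the terminal variable. The constant terms are absorbed into $q$.

**Lemma 5.2** *If $\mathbf Y$ contains a filter, then $\mathbf Y\not\subseteq\mathbf{Q_0}$.*

**Proof.** Take $\Gamma$ rational, and let the rows of $y$ be $Ay+tg$.

If $\tau=1$, let the terminal row be $\Gamma t+\rho+1$. The point $t=0$, $y=0$ is feasible. In a solution, $x_0\ge1$ and the terminal row is at least $1$, which violates complementarity.

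If $\tau=-1$, add an index $j$ and place $B$ on $(0,j)$. Let rows $0$ and $j$ be

$$(\Gamma+a)t+\rho+bx_j-1,\qquad ct+dx_j+|c|+1 .$$

The point $t=0$, $y=0$, $x_j=1/b$ is feasible. In a solution, $-1\le t\le0$. So row $j$ is positive and $x_j=0$. But then row $0$ is at most $-1$. ∎

For the rest of the section we assume that $\mathbf Y$ contains no filter. Our aim is to deduce that $\mathbf Y\subseteq\mathbf L$.

**Lemma 5.3** $\mathbf Y\subseteq\mathbf{E_0}$.

**Proof.** Otherwise, since $\mathbf{E_0}$ is closed under transposition, some $A\in\mathbf Y$ has $v^TA<0$ with $v>0$. Add a terminal $0$, place a small positive multiple of $B$ on $(1,0)$, and add a small multiple of the identity. We can do this so that $v^TA<0$ persists and all principal minors of the new block $A$ are nonzero. Then $\mathbf{SOL}(0,A)=\{0\}$ and $v^Tg>0$, so we have a filter. ∎

Call a matrix $A$ *balanced* if the kernels of $A$ and $A^T$ are spanned by positive vectors $u$ and $v$, respectively. The $1\times1$ zero matrix is an example. We normalize $u_o=v_o=1$ at a chosen index $o$, the *root*. Since $v^TAy=0$ for all $y$, we have:

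$$\text{if }Ay\ge0,\text{ or if }Ay\text{ vanishes off the root, then }Ay=0\text{ and }y=y_ou. \tag{3}$$

Place several balanced matrices on index sets that share their roots and are otherwise disjoint, and add them. We call this *gluing*. The vectors $u$ combine into a positive null vector of the sum, and so do the vectors $v$ for its transpose. By (3), any null vector of the sum is determined by its value at the root. So the sum is balanced.

To a bordered matrix (2) with $A$ balanced, and a choice of root, associate the pair

$$(r,s)=(f^Tu,\ v^Tg).$$

Let $\Sigma\subseteq\mathbb Q^2$ be the set of all these pairs. Gluing two blocks and identifying their terminals adds the pairs. Hence $\Sigma$ is closed under addition and under multiplication by nonnegative rationals.

**Lemma 5.4** *One of the following holds.*

*(I) $s=0$ throughout $\Sigma$.*

*(II) Throughout $\Sigma$, we have $r\ge0\ge s$, and $r=0$ implies $s=0$.*

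*(III) Throughout $\Sigma$, we have $r\le0\le s$, and $r=0$ if, and only if, $s=0$.*

*(IV) $\Sigma=\{(r,-\mu r):r\in\mathbb Q\}$ for some $\mu>0$.*

**Proof.** By (3), $\mathbf{SOL}(0,A)$ is the ray spanned by $u$. A pair with $s\ne0$ and $rs\ge0$ would therefore give a filter of sign $\operatorname{sgn}s$. So throughout $\Sigma$,

$$s\ne0\ \Longrightarrow\ rs<0. \tag{4}$$

Suppose first that $s\le0$ throughout $\Sigma$ and that (I) fails. Then no pair $(r,0)$ has $r<0$, because adding a small multiple of a pair with $s<0$ would violate (4). This gives (II).

Now suppose that $\Sigma$ contains $(r_1,s_1)$ with $s_1>0$, so that $r_1<0$. The same argument excludes pairs $(r,0)$ with $r>0$. We claim that pairs $(r_2,0)$ with $r_2<0$ are excluded as well.

Suppose that such a pair exists. Take bordered matrices $M^1,M^2$ for the two pairs. Let their blocks $A^1,A^2$ sit on sets $\alpha_1,\alpha_2$ that meet in the root, and let their terminals be distinct indices $0$ and $j$. For a small $\omega>0$, form the sum of $\omega M^1$, $M^2$, and $B$ placed on $(0,j)$. Regard $0$ as its terminal, and call the remaining block $A'$.

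Extend the glued vector $v$ by $v_j=0$. As the second pair has $s=0$, we get $v^TA'=0$. The product of $v$ with the terminal column is $\omega s_1>0$. So (F1) holds with $\tau=1$.

Let $y\in\mathbf{SOL}(0,A')$. From $v^TA'y=0$ we see that $A'y$ vanishes on $\alpha_1\cup\alpha_2$. By (3), $y_{\alpha_1}=y_ou^1$, and hence $A^2y_{\alpha_2}+y_jg^2=0$. Since $g^2$ is orthogonal to $v^2$, we can fix $h$ with $A^2h=-g^2$ and $h_o=0$. Then $y_{\alpha_2}=y_ou^2+y_jh$. Row $j$ now reads $r_2y_o+\gamma y_j\ge0$, for a constant $\gamma$ that depends on neither $y$ nor $\omega$. The terminal row, applied to $y$, gives

$$\omega r_1y_o+by_j\ \ge\ \big(b-\omega|r_1\gamma/r_2|\big)y_j\ \ge\ 0$$

for small $\omega$. So (F2) holds and we have a filter, a contradiction. This proves the claim.

Thus $r=0$ if, and only if, $s=0$. If no pair has $s<0$, we have (III). Otherwise, any pair with $s>0$ and any pair with $s<0$ have a positive combination with first coordinate zero. Its second coordinate is then zero too, so the two pairs point in opposite directions. This gives (IV). ∎

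Call an index set $\beta$ a *core* of $M$ if $M_{\beta\beta}$ is balanced. We write $u^\beta$ and $v^\beta$ for its two null vectors, extended by zeros. If $M\in\mathbf Y$, then for every index $j$,

$$\big((Mu^\beta)_j,\ (M^Tv^\beta)_j\big)\in\Sigma. \tag{5}$$

For $j\notin\beta$ this is the definition of $\Sigma$, and for $j\in\beta$ the pair is $(0,0)$.

**Lemma 5.5** *Let $M\in\mathbf{E_0}$, and let $0\ne y\ge0$ satisfy $(My)_i\le0$ on its support. Then the support of $y$ contains a core.*

**Proof.** Choose a minimal subset $\beta$ of the support such that $A=M_{\beta\beta}\notin\mathbf E$. The class $\mathbf E$ is closed under transposition, so minimality gives $v>0$ with $v^TA\le0$. Since $A\in\mathbf{E_0}$, there is $0\ne u\ge0$ with $Au\ge0$. Then $v^TAu=0$, which forces $Au=0$.

By minimality, every nonzero nonnegative null vector of $A$ is positive. So $u>0$, and the kernel of $A$ is one-dimensional. Finally, $v^TAu=0$ now forces $v^TA=0$. ∎

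**Proposition 5.6** $\mathbf Y\subseteq\mathbf L$.

**Proof.** Let $M\in\mathbf Y$, and let $0\ne u\in\mathbf{SOL}(0,M)$ have support $\alpha$. In view of Lemma 5.3, we must find $0\ne v\ge0$, supported in $\alpha$, such that $M^Tv\le0$ and $M^Tv$ vanishes wherever $Mu$ does. We go through the cases of Lemma 5.4, using (5).

*Case (I).* Take $v=v^\beta$ for any core $\beta\subseteq\alpha$. Then $M^Tv=0$.

*Cases (II) and (III).* We first show that $(Mu^\beta)_\alpha\ge0$ for every core $\beta\subseteq\alpha$. In case (II) this is immediate. In case (III), we have $M^Tv^\beta\ge0$ and $u^TM^Tv^\beta=(v^\beta)^TMu=0$. So $M^Tv^\beta$ vanishes on $\alpha$, and therefore so does $Mu^\beta$.

Start from $y=u$, which satisfies $(My)_\alpha\le0$. While $y\ne0$, choose a core $\beta$ in its support by Lemma 5.5, and subtract the largest multiple of $u^\beta$ that leaves $y$ nonnegative. This preserves $(My)_\alpha\le0$ and shrinks the support. We end with a decomposition

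$$u=\sum_\beta\theta_\beta u^\beta,\qquad\theta_\beta>0 .$$

Take $v=v^\beta$ for any $\beta$ in this sum. In case (II), all the vectors $Mu^\beta$ are nonnegative and $M^Tv\le0$. If $(Mu)_j=0$, then $(Mu^\beta)_j=0$, and hence $(M^Tv)_j=0$. In case (III), all the vectors $Mu^\beta$ are nonpositive while $Mu\ge0$. So they all vanish, and $M^Tv=0$.

*Case (IV).* We first show that every matrix in $\mathbf Y$ is copositive. Otherwise there are $N\in\mathbf Y$ and a rational $x>0$ with $x^TNx<0$. Put $r=-Nx-\delta e$, with $\delta>0$ rational and so small that $r^Tx>0$. For each index $i$ of $N$, choose a bordered matrix with pair $(r_i,-\mu r_i)$ and terminal $i$. Glue all their balanced blocks. The sum is

$$\begin{pmatrix}D&F\\G&A\end{pmatrix}\in\mathbf Y,$$

where $A$ is balanced, and its null vectors $\hat u,\hat v$ satisfy $F\hat u=r$ and $\hat v^TG=-\mu r^T$. The range of $A$ is the orthogonal complement of $\hat v$, and $\hat v^TGx<0$. So there is $h$ with $Gx+Ah<0$. For small $\omega>0$,

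$$\begin{pmatrix}N+\omega D&\omega F\\\omega G&\omega A\end{pmatrix}\begin{pmatrix}x\\\hat u/\omega+h\end{pmatrix}=\begin{pmatrix}-\delta e+\omega(Dx+Fh)\\\omega(Gx+Ah)\end{pmatrix}<0,$$

and the vector being multiplied is positive. This contradicts Lemma 5.3.

We now prove that $M^Ty=-\mu My$ for every $y\ge0$ such that $My$ vanishes on the support $\beta$ of $y$. The proof is by induction on $|\beta|$, the case $y=0$ being trivial.

If the kernel of $M_{\beta\beta}$ has dimension at least two, then $y$ is a sum of extreme rays of the cone of nonnegative null vectors of $M_{\beta\beta}$. These have smaller supports, so the induction hypothesis applies.

Suppose instead that the kernel is one-dimensional. The positive vector $y_\beta$ minimizes the copositive form of $M_{\beta\beta}$ over the orthant, so $(M_{\beta\beta}+M_{\beta\beta}^T)y_\beta=0$. Hence $M_{\beta\beta}^Ty_\beta=0$. So $\beta$ is a core, with $u^\beta=v^\beta$ proportional to $y$, and (5) gives the claim.

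In particular $M^Tu=-\mu Mu$, and $v=u$ has the required properties. ∎

**Proof of Theorem 1.2.** Both $\mathbf Z$ and $\mathbf L$ are contained in $\mathbf{Q_0}$ [5, 9]. Conversely, suppose that $\mathbf Y\subseteq\mathbf{Q_0}$ and $\mathbf Y\not\subseteq\mathbf Z$. By Lemma 5.2, $\mathbf Y$ contains no filter. By Proposition 5.6, $\mathbf Y\subseteq\mathbf L$. ∎

## 6 CLS-, PPAD- and NP-complete LCP Problems

In this section $\mathbf Y$ is additive, has a positive diagonal entry, and is contained in neither $\mathbf Z$ nor $\mathbf{P_0}$. We keep the matrix $B$ of Section 5. As in circuit theory, we build maps by eliminating internal variables.

Let $A\in\mathbf Y$ be indexed by disjoint sets $T$ and $J$, where $A_{JJ}\in\mathbf P$ or $J$ is empty, and let $q$ be a rational vector. For $x\in\mathbb R^T_+$, let $y(x)$ be the unique solution of $\mathbf{LCP}(q_J+A_{JT}x,A_{JJ})$. We say that $(q,A)$ *realizes* the continuous piecewise linear map

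$$F(x)=q_T+A_{TT}x+A_{TJ}y(x).$$

The solutions of $\mathbf{LCP}(q,A)$ correspond to the vectors $x\ge0$ with $F(x)\ge0$ and $x^TF(x)=0$.

Constant maps and the identity are realizable. So are nonnegative rational combinations of realizable maps, since their sets $J$ can be kept disjoint. If we take $q_J=-A_{JJ}y^0$ with all entries of $y^0$ large, then $y(x)>0$ on $[0,2]^T$. For a suitable $q_T$, the map $F$ then agrees on this cube with the linear map given by the Schur complement of $A_{JJ}$ in $A$.

**Lemma 6.1** *(a) There is a realizable function $\nu$ with $\nu(x)\ge-x$ for all $x\ge0$, and with equality on $[0,2]$.*

*(b) There is a realizable function $\kappa$ with $\kappa(x)\ge(x-1)^+$ for all $x\ge0$, and with equality on $[0,2]$.*

*(c) Let $G,h$ be rational, with $G$ symmetric if all matrices in $\mathbf Y$ are symmetric. In polynomial time one can construct a realization of a map $F_0$ that equals $Gx+h$ on $[0,2]^n$, and a number $\Lambda>0$ with $\|F_0(x)\|\le\Lambda(1+\|x\|)$ for all $x\ge0$.*

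**Proof.** (a) Take $A\in\mathbf Y\setminus\mathbf{P_0}$ of least order, and add a small multiple of $I$. Then $\det A<0$, and all proper principal minors are positive. Let $T=\{1\}$, and choose $q$ as above. On an interval where $y(x)$ has support $\alpha$, the slope of $F$ is

$$\det A_{\alpha\cup T,\alpha\cup T}\,/\det A_{\alpha\alpha}.$$

This is negative for $\alpha=J$, which is the case on $[0,2]$, and it is positive for every other $\alpha$. A positive multiple of $F$ is therefore the required $\nu$.

(b) Use $B$ with $T=\{1\}$ and $q=(0,-c)$. This realizes $ax+(b/d)\big(c(1-x)\big)^+$. For either sign of $c$, that is an affine function plus $(b|c|/d)(x-1)^+$. Cancel the affine part on $[0,2]$ with a constant and a nonnegative multiple of $x$ or of $\nu$, and rescale.

(c) Consider the realizable maps of two variables that are linear on $[0,2]^2$. Let $\Omega$ be the set of pairs of off-diagonal entries of their matrices. It is closed under nonnegative rational combinations and under exchange of the coordinates.

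Place $B$ on $(1,3)$ and its rearrangement on $(2,3)$, and eliminate index $3$. This gives $-(b^2,c^2)\in\Omega$, and hence $-(1,1)\in\Omega$. If $c>0$, then $(b,c)+(c,b)$ shows that $(1,1)\in\Omega$. If $c<0$, place $B$ on both $(1,3)$ and $(2,3)$. Elimination gives $-bc\,(1,1)\in\Omega$, so again $(1,1)\in\Omega$. If $\mathbf Y$ contains a nonsymmetric matrix, then $\Omega$ contains a pair with unequal entries, and so $\pm(1,-1)\in\Omega$ as well.

Fix one realization for each of these at most four pairs. Nonnegative multiples of them produce the off-diagonal entries of $G$. Multiples of $x_i$ and $\nu(x_i)$ then correct the diagonal, and constants supply $h$. The finitely many maps used have linear growth, so $\Lambda$ can be taken to be $1+\|h\|$ plus a constant times the sum of the multipliers. ∎

**Theorem 6.2** *$\mathbf Y$-LCP is $\mathcal{CLS}$-hard. If $\mathbf Y$ contains a nonsymmetric matrix, it is $\mathcal{PPAD}$-hard.*

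**Proof.** Given $\mathbf{BOX}(h,G)$, take $F_0$ and $\Lambda$ from Lemma 6.1(c). Let $\eta=1/H$, with $H$ chosen for the linear system described below. Realize

$$F_i(x)=(F_0(x))_i+W\kappa(x_i),\qquad W=2\Lambda(1+\eta)/\eta .$$

Suppose that $x\ge0$, and that $F_i(x)\le0$ whenever $x_i>0$. If $\|x\|>1$, then a largest coordinate gives $W(\|x\|-1)\le2\Lambda\|x\|$. In all cases, therefore, $\|x\|\le1+\eta$.

By Brouwer's theorem, some $x\in[0,3]^n$ has $F_i(x)\le0$ when $x_i>0$ and $F_i(x)\ge0$ when $x_i<3$. By the bound just proved, this $x$ is complementary. So the LCP that we have constructed is solvable.

For any of its solutions, $x\in[0,2]^n$, and hence $F_i(x)=(Gx+h)_i+W(x_i-1)^+$. Consider the following linear system in $x'$:

- $x'_i=0$ and $(Gx'+h)_i\ge0$, where $x_i=0$;
- $0\le x'_i\le1$ and $(Gx'+h)_i=0$, where $0<x_i<1$;
- $x'_i=1$ and $(Gx'+h)_i\le0$, where $x_i\ge1$.

The point $x$ satisfies it to within $\eta$. By (LP2) it is consistent, and any solution of it solves $\mathbf{BOX}(h,G)$. ∎

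**Theorem 6.3** *If $\mathbf Y$ contains a filter, then deciding solvability is $\mathcal{NP}$-hard, even for feasible instances.*

**Proof.** Take a 3-CNF formula with three distinct variables in each clause. Introduce a variable $x_\ell$ for each literal $\ell$. Write as $Cx\ge h$ the conditions $x_\ell+x_{\bar\ell}=1$ for all $\ell$, together with $\sum_{\ell\in\mathrm{cl}}x_\ell\ge1$ for each clause $\mathrm{cl}$. Introduce a variable $s_k$ for each of these inequalities, and one more variable $x_0=1+t$.

Let $\tau$ be the sign of the filter. The affine map with components

$$x_{\bar\ell}+(C^Ts)_\ell,\qquad Cx-h+\tau te,\qquad t+\tau e^Ts$$

has a symmetric matrix. Realize it by Lemma 6.1(c). To each component add $W\kappa$ of the corresponding variable, where $W=4\Lambda+2$. Finally attach the filter at $x_0$, with a weight $\omega>0$ such that $\omega\Gamma\le1/2$. This adds $\omega\rho$ to the last component.

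Consider a solution of the resulting LCP. By Lemma 5.1, $\tau t\ge0$ and $\tau\omega\rho\ge-|t|/2$. Let $\mu$ be the largest of the variables $x_\ell,s_k,x_0$. If $\mu>1$, then the row of that variable gives

$$W(\mu-1)\le(2\Lambda+1/2)\mu .$$

Here we use that $x_0>1$ is possible only for $\tau=1$. Hence $\mu<2$, and all the realized maps take their intended values.

If $\tau=1$, then $x_0>0$, so its row is zero. That row is at least $t/2+e^Ts$. If $\tau=-1$, the row of $x_0$ is nonnegative and at most $-|t|/2-e^Ts$. In both cases $t=0$ and $s=0$.

The rows of $s$ now give $Cx\ge h$, so $x\le e$. The row of $x_\ell$ equals $x_{\bar\ell}$, so $x_\ell x_{\bar\ell}=0$. Thus $x$ is the $0$–$1$ vector of a satisfying assignment.

Conversely, a satisfying assignment gives a solution. Take $s=0$, $t=0$, $y=0$ inside the filter, and the values $y(x)$ for the other internal variables. The same choice with all $x_\ell=1/2$ is feasible for every formula. ∎

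**Proof of Theorem 1.1.** Part (i) follows from Theorem 4.3, from Chandrasekaran's polynomial algorithm for $\mathbf Z$ [5], and from Proposition B.1.

Suppose that none of the inclusions in (i) holds. If $\mathbf Y$ has no positive diagonal entry, then Proposition B.2 shows that $\mathbf Y\not\subseteq\mathbf{Q_0}$ and that the conclusion of (iv) holds. Otherwise Sections 5 and 6 apply. If $\mathbf Y$ contains a filter, Lemma 5.2 and Theorem 6.3 give the same two facts. If it contains none, then $\mathbf Y\subseteq\mathbf L\subseteq\mathbf{Q_0}$ by Proposition 5.6, and Theorems 3.2 and 6.2 give (ii) and (iii). ∎

## 7 Discussion

Theorem 1.1 settles both conjectures of [1] in their restriction to additive classes. If $\mathbf Y\subseteq\mathbf{Q_0}$, then $\mathbf Y$-LCP is in $\mathcal{PPAD}$, and semimonotonicity is not needed. Conversely, an $\mathcal{NP}$-hard problem cannot lie in $\mathcal{PPAD}$ unless $\mathcal{NP}=\mathrm{co}\mathcal{NP}$ [18]. Barring that collapse, an additive class that is not in case (i) gives a problem in $\mathcal{PPAD}$ only if it lies in $\mathbf{Q_0}$. As for the second conjecture, every additive subclass of $\mathbf{P_0}$ is polynomially solvable, although $\mathbf{P_0}$-LCP itself is $\mathcal{NP}$-complete [16]. We make no claim about the conjectures for classes that are not additive.

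The theorem recovers the placement in [1] of the positive semidefinite, copositive-plus and copositive matrices. It also yields sharp thresholds. Call $M$ *$\lambda$-dominant by rows* if $\sum_{j\ne i}|M_{ij}|\le\lambda M_{ii}$ for all $i$, and define dominance by columns in the same way. For a fixed rational $\lambda>0$, we obtain the following table.

| Class | $\lambda\le1$ | $\lambda>1$ |
|---|---|---|
| nonnegative, symmetric, $\lambda$-dominant | $\mathcal P$ | $\mathcal{CLS}$-complete |
| nonnegative, $\lambda$-dominant by rows | $\mathcal P$ | $\mathcal{PPAD}$-complete |
| nonnegative, $\lambda$-dominant by columns | $\mathcal P$ | $\mathcal{NP}$-complete |
| symmetric, $\lambda$-dominant | $\mathcal P$ | $\mathcal{NP}$-complete |

For $\lambda\le1$ these classes lie in $\mathbf A_1$ or $\mathbf A_\infty$. For $\lambda>1$ they all contain $\left(\begin{smallmatrix}1&\lambda\\\lambda&1\end{smallmatrix}\right)$, which excludes case (i). The first two lie in $\mathbf L$, because a zero diagonal entry forces a zero row. The last two contain $\left(\begin{smallmatrix}0&\lambda\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&-\lambda\\-\lambda&1\end{smallmatrix}\right)$, respectively, and neither matrix is in $\mathbf L$. So Theorem 1.2 puts those two classes outside $\mathbf{Q_0}$.

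Tractable building blocks need not be compatible with each other. The matrix $\left(\begin{smallmatrix}1&2\\2&4\end{smallmatrix}\right)$ lies in $\mathbf A_p$ only for $p=2$, and $\left(\begin{smallmatrix}1&2\\4&8\end{smallmatrix}\right)$ does so only for $p=3$. Each generates a polynomially solvable class. By Proposition 4.1, the class that they generate together is not contained in $\mathbf{P_0}$. It is nonnegative and $2$-dominant by rows, so it lies in $\mathbf L$, and its LCP is $\mathcal{PPAD}$-complete.

Finally, we have not addressed how to decide which case of Theorem 1.1 holds for the class generated by a given finite set of matrices. By Proposition 4.1, this includes deciding whether the generators are accretive in a common $p$-norm.

# Appendices

## A Classes of Matrices

The facts quoted here are in [7, Chapter 3] and, for M-matrices, in [3, Chapter 6]. Positive (semi)definite matrices are not assumed to be symmetric.

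- $\mathbf P$, $\mathbf{P_0}$: all principal minors are positive, respectively nonnegative. For $M\in\mathbf{P_0}$, every $x\ne0$ has an index with $x_i\ne0$ and $x_i(Mx)_i\ge0$.
- $\mathbf{CSU}$ (column sufficient): if $x_i(Mx)_i\le0$ for all $i$, then all these products vanish. This class lies in $\mathbf{P_0}$.
- *Copositive*: $x^TMx\ge0$ for all $x\ge0$. *Copositive-plus*: in addition, $x\ge0$ and $x^TMx=0$ imply $(M+M^T)x=0$.
- $\mathbf{E_0}$, $\mathbf E$: every nonzero $x\ge0$ has an index with $x_i>0$ and $(Mx)_i\ge0$, respectively $(Mx)_i>0$. Both classes are closed under transposition. If $M\in\mathbf{E_0}$, then $Mu\ge0$ for some nonzero $u\ge0$.
- $\mathbf L$: $M\in\mathbf{E_0}$, and for each nonzero $u\in\mathbf{SOL}(0,M)$ there is a nonzero $v\ge0$, supported in the support of $u$, such that $M^Tv\le0$ and $M^Tv$ vanishes wherever $Mu$ does. This restates Eaves's condition that $v=D_2u$ and $M^Tv=-D_1Mu$ for nonnegative diagonal $D_1,D_2$.
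- $\mathbf{Q_0}$: $\mathbf{LCP}(q,M)$ is solvable whenever it is feasible.
- $\mathbf Z$: all off-diagonal entries are nonpositive. Matrices in $\mathbf Z\cap\mathbf P$ have nonnegative inverses. A singular irreducible matrix in $\mathbf Z\cap\mathbf{P_0}$ has positive left and right null vectors, and its proper principal submatrices are in $\mathbf P$.
- $\mathbf{K_0^*}$: the matrices $N\in\mathbf Z\cap\mathbf{P_0}$ such that $N_{\bar\alpha\alpha}=0$ whenever $N_{\alpha\alpha}$ is singular, irreducible and of order at least two.

## B Classes without a Positive Diagonal Entry

**Proposition B.1** *If $\mathbf Y$ is additive and $-\mathbf Y\subseteq\mathbf{K_0^*}$, then $\mathbf Y$-LCP is solvable in polynomial time.*

**Proof.** Let $M\in\mathbf Y$. If $M_{ii}=0$, then row $i$ or column $i$ is zero. Otherwise, the sum of two $2\times2$ principal submatrices would have a zero diagonal entry and two positive off-diagonal entries. Its negative would not be in $\mathbf{P_0}$.

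Let $\gamma$ be the set of zero rows. By linear programming, find a feasible $z$ with $z_i=0$ for all $i\in\gamma$ such that $q_i>0$. If there is no such $z$, the LCP has no solution.

Consider the irreducible diagonal blocks in the block triangular form of $M$, other than those in $\gamma$. The columns of each singular block vanish outside that block. So its positive null vector, extended by zeros, is a null vector of $M$. Subtract a multiple of it from $z$ to make one coordinate of the block zero.

Let $\beta$ consist of all indices except those in $\gamma$ and one such zero coordinate from each singular block. Then $-M_{\beta\beta}\in\mathbf Z\cap\mathbf P$. Add the nonnegative vector $(-M_{\beta\beta})^{-1}(Mz+q)_\beta$ to $z_\beta$. The rows in $\beta$ become zero, the rows in $\gamma$ are unchanged, and the other rows do not decrease. The result is a solution. ∎

**Proposition B.2** *Let $\mathbf Y$ be additive, with no positive diagonal entry, and suppose that none of the inclusions in Theorem 1.1(i) holds. Then deciding solvability is $\mathcal{NP}$-hard for feasible instances, and $\mathbf Y\not\subseteq\mathbf{Q_0}$.*

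**Proof.** From a 3-CNF formula with three distinct variables in each clause, we build a feasible LCP that is solvable exactly when the formula is satisfiable. Applying this to an unsatisfiable formula shows that $\mathbf Y\not\subseteq\mathbf{Q_0}$. There is a variable $x_\ell$ for each literal and a variable $z_k$ for each clause $k$.

Since $\mathbf Y\not\subseteq\mathbf Z$, it contains a matrix $B=\left(\begin{smallmatrix}a&1\\c&d\end{smallmatrix}\right)$ with $a,d\le0$. Put $S=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$.

Suppose first that all diagonal entries in $\mathbf Y$ are zero. Since $\mathbf Y\not\subseteq\mathbf{P_0}$, some member is not skew-symmetric. Adding one of its $2\times2$ principal submatrices to its rearrangement shows that $S\in\mathbf Y$ or $-S\in\mathbf Y$.

*Case 1: $S\in\mathbf Y$.* Let the row of $x_\ell$ be $x_{\bar\ell}+\sum_{k\ni\ell}z_k$, and let the row of $z_k$ be $\sum_{\ell\in k}x_\ell-1$. In a solution, $x_\ell x_{\bar\ell}=0$ and each clause has a positive literal. A satisfying assignment, with $z=0$, is a solution. The point $x=e$, $z=0$ is feasible.

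*Case 2: all diagonals are zero, $-S\in\mathbf Y$ and $S\notin\mathbf Y$.* Then $c\le-1$, and $B-S$ has a single nonzero entry, which is negative. So we can impose an upper bound on any sum of variables, using a new index whose column is zero. Impose $\sum_kz_k\le0$ and $x_\ell+x_{\bar\ell}\le1$. Introduce variables $y_\ell$, and let the rows of $x_\ell$, $y_\ell$ and $z_k$ be

$$1-y_\ell+c\sum_{k\ni\ell}z_k,\qquad1-x_\ell,\qquad\sum_{\ell\in k}x_\ell-1 .$$

In a solution, $x_\ell>0$ implies $y_\ell=1$, and hence $x_\ell=1$. So $x$ yields a satisfying assignment. Conversely, a satisfying assignment gives a solution with $y=x$ and all other variables zero. The point $x=e/2$, with all other variables zero, is feasible.

In the remaining cases some diagonal entry is negative, so $\mathbf Y$ contains all nonpositive rational diagonal matrices.

*Case 3: some $2\times2$ matrix $B'\in\mathbf Y$ has upper right entry $-1$.* Add an index $j$ for each Boolean variable. Let $N$ be the sum of copies of $B$ placed on $(k,\ell)$ for $\ell\in k$, and of $B'$ placed on $(j,\ell)$ for the two literals $\ell$ of $j$. Put $M=-I+\omega N$, where $\omega\|N\|=1/10$. Let $q_\ell=1$, $q_k=-\omega/2$ and $q_j=3\omega/2$.

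Every feasible point has norm at most $10/9$. It also satisfies $\sum_{\ell\in k}x_\ell\ge1/2$ and $x_\ell+x_{\bar\ell}\le3/2$. In a solution, $x_\ell>0$ implies $x_\ell\ge8/9$, so the positive literals are consistent and satisfy the formula.

Conversely, given a satisfying assignment, set $x_\ell=1/(1-\omega N_{\ell\ell})\in[10/11,1]$ for the true literals, and set all other variables to zero. This is a solution. The point $x=e/2$, with all other variables zero, is feasible.

If Case 3 does not occur, then $-\mathbf Y\subseteq\mathbf Z$, and two cases are left.

*Case 4: $-\mathbf Y\subseteq\mathbf Z$ and $-\mathbf Y\not\subseteq\mathbf{P_0}$.* Take $A\in\mathbf Y$ of least order $m\ge2$ with $-A\notin\mathbf{P_0}$, and subtract a small multiple of $I$. Then $\det(-A)<0$, and the proper principal submatrices of $-A$ lie in $\mathbf Z\cap\mathbf P$. These properties survive small changes to the diagonal. The Perron root of $A$ is positive, so there is a nonzero $v\ge0$ with $v^TA\ge0$.

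For each Boolean variable take a copy of $A$, with constant vector $e$. Its first two indices are the two literals. Put each of its other indices into a new unit clause. Place $\omega B$ on $(k,\ell)$ for all $\ell\in k$, with $\omega$ so small that every copy keeps the properties just listed. Let $1/\eta$ be the largest modulus of a diagonal entry in the resulting copies, and set $q_k=-\omega\eta$.

In a solution, every clause contains a positive variable. The variables of one copy cannot all be positive. If they were, its rows would vanish, whereas their $v$-weighted sum is at least $v^Te>0$, because $c\ge0$. So the two literals of a variable are not both positive, and the formula is satisfiable.

Conversely, given a satisfying assignment, put $z=0$. In each copy let $\beta$ omit only the false literal, and put $x_\beta=(-A_{\beta\beta})^{-1}e\ge\eta e$, using the modified diagonal. This is a solution. The point $x=\eta e$, $z=0$ is feasible.

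*Case 5: $-\mathbf Y\subseteq\mathbf Z\cap\mathbf{P_0}$.* Since $-\mathbf Y\not\subseteq\mathbf{K_0^*}$, there is $M\in\mathbf Y$ on a set $\alpha\cup\{j\}$ such that $M_{\alpha\alpha}$ is singular, irreducible and of order $m\ge2$, and $M_{j\alpha}\ne0$. Its positive null vector, extended by a small positive entry at $j$, shows that $-M\notin\mathbf{CSU}$. By Proposition 4.1, therefore, $-\mathbf Y\subseteq\mathbf A_\infty$, and so $Me\le0$. Multiplying by the positive left null vector of $M_{\alpha\alpha}$ gives $M_{\alpha\alpha}e=0$ and $M_{\alpha j}=0$.

Sum $M$ over all rearrangements of $\alpha$, and rescale. We obtain $R\in\mathbf Y$ with $R_{j\alpha}=e^T$, $R_{\alpha j}=0$, and $R_{\alpha\alpha}$ a positive multiple of $ee^T-mI$.

Give each Boolean variable a block of $m+1$ indices: one for each of its literals, and $m-1$ common ones. Let $\alpha_\ell$ consist of $\ell$ and the common indices. Place $R$ on $(\alpha_\ell,k)$ for all $\ell\in k$. Then add multiples of $R_{\alpha\alpha}$ until all $m$-subsets of each block carry the same positive weight. With a suitable $q$, the rows of a block are positive multiples of

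$$1+e^Tx-(m+1)x_i,$$

where $x$ denotes the variables of that block. Put $q_k=-(3m-2)$.

The complementary points of a block are as follows: the support is any proper subset $\sigma$, and $x_i=1/(m+1-|\sigma|)$ on it. The sum of $x$ over $\alpha_\ell$ equals $m$ if $\sigma=\alpha_\ell$, equals $m-1$ if $\sigma=\alpha_{\bar\ell}$, and is at most $m-1$ in all other cases. The row of clause $k$ therefore forces $\sigma=\alpha_\ell$ for some $\ell\in k$, so a solution yields a satisfying assignment.

Conversely, choosing $\sigma=\alpha_\ell$ for the true literals of a satisfying assignment, with $z=0$, gives a solution. The point $x=e$, $z=0$ is feasible. ∎
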